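# Quadratic Pseudorandom Generators over the Integers from Large-Field Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barak, Hopkins, Jain, Kothari and Sahai hypothesized that any $n^{1+\varepsilon}$ bounded quadratic polynomials over the integers, evaluated on any bounded seed distribution, can be efficiently distinguished from a perturbation of their values. We refute this hypothesis under a sparse LPN assumption: $k$-sparse LPN in $\ell$ variables, over a field of characteristic two and polynomial size, with inverse-polynomial noise, is hard given $\ell^{k/2+\delta}$ equations. This is more equations than is usually assumed, but fewer than known polynomial-time attacks need over such fields. Under this assumption we construct a pseudorandom generator with polynomial stretch whose outputs are integer quadratic polynomials in a seed of correlated bits.

Unconditionally, we obtain quadratic maps with polynomial stretch for which sum of squares of degree $n^{\Omega(1)}$ cannot exclude any Boolean string from the image. Finally, subexponential hardness of the same LPN problem and of bilateral DLIN implies indistinguishability obfuscation for all circuits, with the LPN matrices as advice.

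## 1 Introduction

We ask whether an expanding quadratic map over the integers can have pseudorandom outputs. Over finite fields such maps are believed to be plentiful. Over the integers, with all numbers polynomially bounded, they are exposed to semidefinite programming, and the natural candidates have been broken. We show that under a sparse LPN assumption they nevertheless exist.

### 1.1 Quadratic generators and obfuscation

Bilinear maps allow one to evaluate quadratic polynomials on encrypted data and read the result when it is small. Lin and Tessaro [20] proposed to build indistinguishability obfuscation (iO) from this ability and a generator in which each output reads two blocks of the seed. Generators with the stretch they needed were ruled out in [8, 21].

Ananth, Jain and Sahai [5], Agrawal [1], and Lin and Matt [19] then turned to general quadratic polynomials, which only had to hide small perturbations. Barak, Hopkins, Jain, Kothari and Sahai [9] attacked these candidates by low-rank recovery, provably in some cases and experimentally in others. They suggested that every quadratic candidate can be attacked.

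Later constructions went around this obstacle. Jain, Lin and Sahai [14] gave the seed a public part, in which the generator may have higher degree. They obtained iO from bilinear maps, LWE, generators in $\mathsf{NC}^0$, and LPN over the prime field of the pairing. They then removed LWE [15], and Ragavan, Vafa and Vaikuntanathan [22] replaced the $\mathsf{NC}^0$ generator by binary sparse LPN. These works do not give a purely quadratic generator.

### 1.2 Our Results

The hypothesis of [9] can be stated as follows.

**Hypothesis 1 ([9]).** *Fix $\varepsilon>0$ and a polynomial $\Lambda$, and let $n$ be large. Suppose that:*

- *$q$ is a list of $m\ge n^{1+\varepsilon}$ quadratic polynomials in $n$ variables with integer coefficients in $[-\Lambda(n),\Lambda(n)]$;*
- *$x$ is a random integer vector with entries in the same range;*
- *$\Delta$ is independent of $x$ and has $m$ independent integer entries in that range, none taking any value with probability $0.9$ or more.*

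*Then some efficient test distinguishes $q(x)$ from $q(x)+\Delta$ with advantage $\Omega(1)$.*

We allow the test to be any polynomial-size circuit, chosen with knowledge of $q$ and the distributions. Our assumption is an instance of sparse LPN [3, 6].

**Assumption 2 (Large-field sparse LPN).** *There are an even integer $k$ and constants $\delta,\gamma,c>0$ with the following property. For every $\ell$ there are a field $\mathbb F$ of characteristic two with $|\mathbb F|\le\ell^c$, and a matrix $A\in\mathbb F^{\lceil\ell^{k/2+\delta}\rceil\times\ell}$ with at most $k$ nonzero entries per row, such that $As+\nu$ is pseudorandom. Here $s$ is uniform, and each entry of $\nu$ is independently uniform with probability $\ell^{-\gamma}$ and zero otherwise.*

A concrete candidate has $k=4$, $\lceil\ell^{2.1}\rceil$ random rows, $|\mathbb F|\approx\sqrt\ell$ and noise rate $\ell^{-0.02}$.

**Definition 1 (Quadratic generator).** *A* quadratic generator *is a family of pairs $(q,\mathcal X)$, for infinitely many $n$, such that:*

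- *$q$ is a list of $m\ge n^{1+\Omega(1)}$ homogeneous quadratic polynomials in $n$ variables, with integer coefficients of magnitude $n^{O(1)}$;*
- *$\mathcal X$ is a distribution on $\{0,1\}^n$ sampled by a polynomial-size circuit;*
- *$q(x)\in\{0,1\}^m$ for every $x$ in the support of $\mathcal X$, with evaluation over $\mathbb Z$.*

**Theorem 3 (Quadratic pseudorandomness).** *Under Assumption 2 there is a quadratic generator $(q,\mathcal X)$ for which $q(\mathcal X)$ is pseudorandom.*

*Moreover, for every constant $a>0$ there is a list $q'$ of $n^{1+\Omega(1)}$ quadratic polynomials, with polynomially bounded integer coefficients, that hides perturbations. Namely, let $x\sim\mathcal X$ and let $\Delta$ be an independent integer vector with entries in $[-n^a,n^a]$. Then polynomial-size circuits distinguish $q'(x)$ from $q'(x)+\Delta$ with advantage at most $n^{-a}+\mathrm{negl}(n)$. In particular, Assumption 2 implies that Hypothesis 1 is false.*

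The evidence for Hypothesis 1 came from the sum of squares algorithm. Against that algorithm no assumption is needed.

**Theorem 4 (Unconditional security).** *There are a quadratic generator $(q,\mathcal X)$ and a constant $\varepsilon>0$ such that:*

1. *For every $y\in\{0,1\}^m$, some pseudo-expectation of degree at least $n^\varepsilon$ satisfies $\{x_i^2=x_i\}_{i\le n}$ and $q(x)=y$.*
2. *$q(\mathcal X)$ is within statistical distance $2^{-n^\varepsilon}$ of a distribution that is $n^\varepsilon$-wise uniform and on which every nonempty parity has bias at most $2^{-n^\varepsilon}$.*

Our generators also suffice for the purpose for which quadratic generators were introduced.

**Theorem 5 (Obfuscation).** *Suppose that Assumption 2 and the bilateral DLIN assumption on prime-order bilinear groups both hold subexponentially. Then there is an indistinguishability obfuscator for all polynomial-size circuits. It takes the matrices of Assumption 2 as advice.*

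Thus one assumption in characteristic two replaces both LPN over the pairing field and the separate local assumption of [15, 22]. Assumption 2 is not known to follow from those assumptions, so the results are formally incomparable.

**On the assumption.** Sparse LPN is usually assumed with fewer than $\ell^{k/2}$ equations, since over $\mathbb F_2$ it is easy beyond that point. Assumption 2 lies outside this range, and we do not know how to derive it from the usual version.

Its plausibility comes from the field size. The polynomial-time spectral algorithms of Kocurek and Manohar [18] need about $\ell^{k/2}|\mathbb F|^{k/2-1}$ equations, and they prove a nearly matching sum-of-squares lower bound; see also [2]. For our candidate this threshold is $\ell^{2.5}$. In Section 6 we also show that the candidate fools all linear tests. We propose random matrices because specially designed expanders can be insecure [13, 25].

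**On the distribution of $x$.** The bits of our seed are correlated. Hypothesis 1 permits this, and so does the application to obfuscation, in which the encryptor prepares the seed. We make no claim about seeds with independent coordinates. The exponent in our stretch is a small constant that we have not optimized.

**Earlier attacks.** The recovery theorem of [9] concerns polynomials drawn at random independently of the seed, so it does not apply here. The attack of [8] allows preprocessed seeds, but needs $m/n$ to exceed the number of monomials in an output. Our outputs have more monomials than that.

## 2 Our techniques

Keep one bit of each equation in Assumption 2, and split its $k$ variables into two halves. There are at most $\ell^{k/2}$ possible halves, so an average half occurs in at least $\ell^\delta$ equations. The secret values on a half form a string of $d=O(\log\ell)$ bits. Up to noise, each output in sign form is
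$$(-1)^{a\cdot u}\,(-1)^{b\cdot u'},$$
where $u,u'$ are two such strings and $a,b$ are public.

Storing all $2^d$ characters of each string would make this expression quadratic, but the seed would be longer than the output. Suppose instead that we tolerate a few errors. For any constant $\beta>0$, the integer $a\cdot u$ lies within $\beta d$ of its mean except with probability $2^{-\Omega(d)}$. On that window parity has degree $2\beta d$. It is therefore a linear function of at most $2^{H(2\beta)d}$ monomials, where $H$ is the binary entropy.

Because $d$ is logarithmic, we can make the number of monomials an arbitrarily small power of $\ell$ while keeping the error probability inverse-polynomial. This interpolation is the idea behind the non-rigidity of the Hadamard matrix, due to Alman and Williams [4]. Daniely [11] used the same approximation of parity to prove hardness of learning halfspaces.

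The interpolation errors are large, but they occupy a sparse set of positions, as does the LPN noise. A sparse vector is a quadratic function of a shorter vector, by the factorization method of Jain, Lin and Sahai [14]. Adding this correction makes every output exact. The resulting polynomials are very large on a generic input and Boolean on our seeds, which is far from the setting of low-rank recovery.

For obfuscation we need two more properties. The XOR of several outputs of the generator has a seed of its own, which lets us evaluate local functions of pseudorandom bits in degree two. Also, seeds can be computed in time sublinear in the output length, by batching and sorting in the spirit of [15].

## 3 Preliminaries

Logarithms are in base two, and $|z|$ is Hamming weight. Two ensembles are *indistinguishable* if polynomial-size circuits have negligible advantage against them. They are *subexponentially* indistinguishable if, for some $\alpha>0$, circuits of size $2^{\lambda^\alpha}$ have advantage at most $2^{-\lambda^\alpha}$, where $\lambda$ is the security parameter. *Pseudorandom* means indistinguishable from uniform. Size parameters are assumed sufficiently large.

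A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D/2$. It *satisfies* a quadratic equation $f=0$ if $\tilde{\mathbb E}[pf]=0$ whenever $\deg p\le D-2$.

Running times refer to multitape Turing machines, so they bound circuit size up to a logarithmic factor. Such a machine sorts a list of short records in quasilinear time. By sorting and scanning, it can also *join* two lists, that is, list all pairs of records that agree on a given key. This takes time quasilinear in the total length of the input and output.

## 4 Two-Block LPN

We isolate the structure that the construction uses.

**Definition 2 (Two-block matrix).** *A matrix $B\in\mathbb F_2^{M\times L}$ is $(\delta,c)$-*two-block *if it comes with sets $I_1,\dots,I_V$ covering $[L]$ such that:*

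- *$V\le M^{1-\delta}$, and each block $I_i$ has size at most $d=c\log M$;*
- *each row is given as $B_e=a_e+b_e$, where the* masks *$a_e$ and $b_e$ are supported in blocks $I_{i(e)}$ and $I_{j(e)}$.*

*We say that* two-block LPN is hard *if there are constants $\delta\in(0,1)$, $\gamma>0$, $c\ge1$ and, for every large $M$, a $(\delta,c)$-two-block matrix with $M$ rows such that $Bs+\nu$ is pseudorandom. Here $s$ is uniform and $\nu$ is i.i.d. Bernoulli with some rate at most $M^{-\gamma}$.*

**Lemma 6.** *Assumption 2 implies that two-block LPN is hard. The implication preserves subexponential security.*

*Proof.* Fix an $\mathbb F_2$-basis of $\mathbb F$ and let $\pi:\mathbb F\to\mathbb F_2$ be the first coordinate. Let $B$ be the matrix of $s\mapsto(\pi(A_es))_e$, acting on the bits of $s$. For each set of $k/2$ columns of $A$, form a block from the bits of the corresponding variables.

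There are at most $\ell^{k/2}$ blocks, each of size $O(\log\ell)$, and every row is supported in two of them. Applying $\pi$ sends uniform elements to uniform bits, and sends the noise to Bernoulli noise of rate $\ell^{-\gamma}/2$. Given $M$, take the least $\ell$ that provides $M$ rows and discard any extra rows. Since $M=\Theta(\ell^{k/2+\delta})$, Definition 2 holds with new constants. ∎

Theorems 3 and 5 use Assumption 2 only through this lemma.

**Another source of two-block instances.** Consider 3-sparse LPN over such a field with only $\ell^{1+\delta}$ equations. Suppose it remains hard when the secret is conditioned on $\pi(s_i)=0$ for all $i$. Scale each equation so that its third coefficient is $1$, and apply $\pi$. The third variable disappears, leaving a two-block instance with $\ell$ blocks. So this assumption can replace Assumption 2 in both theorems.

## 5 Computing Noisy Parities by Quadratic Maps

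Fix constants $\delta\in(0,1)$ and $c\ge1$, and a $(\delta,c)$-two-block matrix $B$ with $M$ rows. Put
$$h=\lfloor(\delta/4)\log M\rfloor,\qquad g=\lceil5c/\delta\rceil .$$
Then $gh\ge d$, so we can partition each block into at most $g$ *chunks* of size at most $h$. Choose a constant $\beta\in(0,1/4]$ with $H(2\beta)\le1/g$, and any constant $0<\theta\le\beta^2\delta/10$. Let $r$ be the largest power of two that is at most $M^\theta$, and put
$$T=r^4,\qquad N=5Mr^3 .$$
Since $e^{-2\beta^2h}=O(M^{-\beta^2\delta/2})$ and $4^h\le M^{\delta/2}$, we have
$$2g\,e^{-2\beta^2h}\le1/T,\qquad VT4^h\le Mr^3. \tag{5.1}$$

### 5.1 One block

Let $\alpha,v$ be Boolean vectors of the same length, at most $h$, and let $\alpha\cdot v$ be their inner product over $\mathbb Z$. Call $v$ *typical* for $\alpha$ if $\big|\alpha\cdot v-|\alpha|/2\big|\le\beta h$.

**Lemma 7.** *There is a multilinear polynomial $p_\alpha$ of degree at most $2\beta h$ with $p_\alpha(v)=(-1)^{\alpha\cdot v}$ for every typical $v$. Its coefficients, and its values on the Boolean cube, are integers of magnitude at most $2^{3h}$. Its constant coefficient is odd and its other coefficients are even.*

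*Proof.* Let $D=\lfloor2\beta h\rfloor$ and $z_0=\lceil|\alpha|/2-\beta h\rceil$. Let $p_\alpha$ be the multilinearization of
$$(-1)^{z_0}\sum_{j=0}^{D}(-2)^j\binom{\alpha\cdot v-z_0}{j}. \tag{5.2}$$
For typical $v$ we have $0\le\alpha\cdot v-z_0\le D$, so the sum equals $(1-2)^{\alpha\cdot v-z_0}$, as required.

For every Boolean $v$ we have $|\alpha\cdot v-z_0|\le h$. Since $|\binom zj|\le2^{|z|+j}$ for integers $z$, the value (5.2) is an odd integer of magnitude at most $2^{h+2D+1}\le2^{2h+1}$. By Möbius inversion, the coefficient of a monomial of degree $j\le D\le h/2$ is an alternating sum of $2^j$ such values. This gives both the size bound and the parities. ∎

Now fix a block $I$, a string $u\in\{0,1\}^I$ and a *shift* $\omega\in\{0,1\}^h$. Let $\omega^*\in\{0,1\}^I$ consist of a copy of $\omega$ on each chunk, truncated if necessary. Put $v=u\oplus\omega^*$.

The *feature vector* $\phi(u,\omega)$ has one slot for each of the $2^h$ shifts. Slot $\omega$ lists the values of all multilinear monomials in $v$ that use at most $2\beta h$ variables from each chunk. All other slots are zero. A slot has length at most $2^{H(2\beta)gh}\le2^h$, so $\phi$ has length at most $4^h$.

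For a mask $a\in\{0,1\}^I$, define a linear form $P_a$ on feature vectors. Its coefficients on slot $\omega$ are those of the polynomial
$$(-1)^{a\cdot\omega^*}\prod_{\text{chunks }\tau}p_{a_\tau}(v_\tau).$$
Let $U$ be the linear form that sums the empty-monomial coordinates of all slots, so that $U(\phi(u,\omega))=1$. By Lemma 7, $P_a\equiv U\pmod2$ coefficientwise. The coefficients of $P_a$, and its values on feature vectors, have magnitude at most $2^{3gh}=M^{O(1)}$.

Call $(u,\omega)$ *bad* for $a$ if some $v_\tau$ is not typical for $a_\tau$. If it is not bad, then
$$P_a(\phi(u,\omega))=(-1)^{a\cdot\omega^*}(-1)^{a\cdot v}=(-1)^{a\cdot u}. \tag{5.3}$$
For fixed $u$ and uniform $\omega$, each $v_\tau$ is uniform. Hoeffding's inequality, a union bound over chunks, and (5.1) give, for all $a$ and $u$,
$$\Pr_\omega[(u,\omega)\text{ is bad for }a]\le1/T. \tag{5.4}$$

### 5.2 Exact evaluation

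We treat $T$ secrets at once, as the columns of a matrix $S\in\mathbb F_2^{L\times T}$. For $E\in\mathbb F_2^{M\times T}$, we compute $BS+E$ over $\mathbb F_2$ and regard the result as an integer matrix with entries in $\{0,1\}$.

Given a bilinear map $Q:\mathbb Z^N\times\mathbb Z^N\to\mathbb Z^{M\times T}$, a *seed for* $(S,E)$ is a pair $(x,x')$ whose initial coordinates are $x_0=x'_0=1$ and which satisfies $Q(x,x')=BS+E$.

**Theorem 8.** *From $B$ one can compute in polynomial time a bilinear map $Q$, with integer coefficients of magnitude $M^{O(1)}$, such that:*

1. *There is a function assigning a seed for $(S,0)$ to every $S$, in which each coordinate of the seed depends only on the rows of $S$ in two fixed blocks.*
2. *There is a randomized algorithm running in time $\tilde O(Mr^3)$ that takes $B$, any $S$, and the list of nonzero positions of any $E$ with at most $r$ ones per row. It outputs a seed for $(S,E)$ or reports failure. It fails with probability at most $2M2^{-r}$.*

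*In both cases the entries of the seed have magnitude $M^{O(1)}$.*

*Proof.* **The map.** Identify $t\in[T]$ with a pair $(t_1,t_2)\in[r^2]^2$. The vector $x$ consists of:

- the coordinate $x_0$;
- a feature vector $\phi_{i,t}$ for every block $i$ and every $t\in[T]$;
- vectors $X_{e,1},\dots,X_{e,3r}\in\mathbb Z^{r^2}$ for every row $e$.

By (5.1) its length is at most $1+4Mr^3$, and we pad it to length $N$. The vector $x'$ has the same layout. Define
$$G_e(\phi,\phi')=\tfrac12\big(U(\phi)U(\phi')-P_{a_e}(\phi)P_{b_e}(\phi')\big),$$
$$Q_{e,t}(x,x')=G_e(\phi_{i(e),t},\phi'_{j(e),t})+\sum_{\mu=1}^{3r}X_{e,\mu}[t_1]\,X'_{e,\mu}[t_2].$$
The coefficients are integers because $P_a\equiv U\pmod2$.

**The seed.** Let $u_{i,t}$ be column $t$ of $S$ restricted to $I_i$. Given shifts $\omega_{i,t}$, set $\phi_{i,t}=\phi'_{i,t}=\phi(u_{i,t},\omega_{i,t})$. Call $(e,t)$ *exceptional* if $E_{e,t}=1$, or if $(u_{i(e),t},\omega_{i(e),t})$ is bad for $a_e$, or if $(u_{j(e),t},\omega_{j(e),t})$ is bad for $b_e$. By (5.3), the correction
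$$\xi_{e,t}=(BS+E)_{e,t}-G_e(\phi_{i(e),t},\phi_{j(e),t})$$
vanishes unless $(e,t)$ is exceptional. It always has magnitude $M^{O(1)}$.

Suppose each row has at most $3r$ exceptional positions. If $t$ is the $\mu$-th such position in row $e$, put $\xi_{e,t}$ in $X_{e,\mu}[t_1]$ and $1$ in $X'_{e,\mu}[t_2]$. Set all other entries of these vectors to zero. The sum over $\mu$ in $Q_{e,t}$ then equals $\xi_{e,t}$ for every $t$, so we have a seed.

**Choosing the shifts.** Choose the shifts independently and uniformly. By (5.4), a given mask is bad for more than $r$ values of $t$ with probability at most
$$\binom Tr T^{-r}\le\frac1{r!}\le2^{-r}.$$
There are $2M$ masks. So, except with probability $2M2^{-r}<1$, each is bad at most $r$ times, and each row has at most $3r$ exceptional positions.

For part 1, treat each block $i$ separately. Take the lexicographically first shifts $(\omega_{i,t})_t$ for which every mask attached to block $i$ is bad at most $r$ times. Such shifts exist by the preceding bound, and they depend only on the rows of $S$ in $I_i$. The features of block $i$ then depend only on those rows. The correction vectors of row $e$ depend only on the rows in $I_{i(e)}\cup I_{j(e)}$.

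**Running time.** For part 2, we must find the exceptional positions without examining all $MT$ positions.

1. Join the description of the blocks with $S$ to form the records $(i,t,u_{i,t},\omega_{i,t})$, and write the features. This takes time $\tilde O(VT4^h)$.
2. For each $(i,t)$, each chunk $\tau$ and each Boolean vector $\alpha$ on that chunk, emit $(i,\tau,\alpha,t)$ if the shifted chunk is not typical for $\alpha$. This takes time $\tilde O(VT2^h)$.
3. Join this list, on the key $(i,\tau,\alpha)$, with the at most $2gM$ records $(i,\tau,\alpha,e)$ describing the chunks of the masks. If each mask is bad at most $r$ times, there are at most $2gMr$ results. Stop and report failure if there are more.
4. Add the nonzero positions of $E$ and remove duplicates. This lists all exceptional positions. Report failure if a row has more than $3r$ of them.
5. Use two more joins to attach the records of $(i(e),t)$ and $(j(e),t)$ to each exceptional $(e,t)$. Compute $\xi_{e,t}$ from (5.2) in polylogarithmic time. Sort by $e$ and write the correction vectors.

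By (5.1), the total time is $\tilde O(Mr^3)$. ∎

### 5.3 The generator

**Sampling the noise.** Draw a Poisson variable $Z$ of mean $1$, and XOR together $Z$ independent uniform unit vectors in $\mathbb F_2^T$. The numbers of hits at different positions are independent Poisson variables of mean $1/T$. The result is therefore i.i.d. Bernoulli with rate
$$\eta=(1-e^{-2/T})/2\ \ge\ 1/(2T).$$

We sample each row of $E$ independently in this way, except that we obtain $Z$ by comparing a uniform $r$-bit number with $r/4$ fixed thresholds. These are the Poisson cumulative probabilities rounded to $r$ bits. Every row then has at most $r/4$ ones and uses $O(r\log r)$ random bits. The statistical error per row is at most $1/(r/4)!+r2^{-r}\le2^{-r/2}$.

Let $Y=BS+E$, with $S$ uniform and $E$ sampled as just described.

**Lemma 9.** *If the matrices $B$ witness the hardness of two-block LPN and $\theta\le\gamma/5$, then $Y$ is pseudorandom. The map from the sampler's random bits to $Y$ is a pseudorandom generator in $\mathsf{NC}^1$. Both statements preserve subexponential security.*

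*Proof.* We have $\eta\ge M^{-\gamma}$, and adding independent noise preserves pseudorandomness. Hence $Bs+\nu$ is pseudorandom at rate $\eta$. The matrix $Y$ is within distance $M2^{-r/2}$ of $T$ independent such columns, so a hybrid argument proves the first claim.

The sampler uses $LT+O(Mr\log r)=o(MT)$ bits, because $L\le Vd$. Each entry of $Y$ is an XOR of bits of $S$ and of the indicators "$Z\ge\mu$ and the $\mu$-th position is $t$". Comparison, equality and XOR are in $\mathsf{NC}^1$. ∎

**Lemma 10.** *For fixed $\delta,c$ and any sequence of $(\delta,c)$-two-block matrices with $M\to\infty$, there is a quadratic generator whose output is within statistical distance $2M2^{-r}$ of $Y$.*

*Proof.* Write each coordinate of $(x,x')$ as $\sum_j2^j(z_j-z'_j)$, using $O(\log M)$ Boolean variables. Substituting in $Q$ gives $m=Mr^4$ homogeneous quadratic polynomials in $n=\Theta(Mr^3\log M)$ variables, with polynomially bounded integer coefficients. Since $r\ge M^\theta/2$, we have $m\ge n^{1+\Omega(1)}$.

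To sample $\mathcal X$, draw $(S,E)$, run the algorithm of Theorem 8, and encode the seed in binary. If the algorithm fails, output the zero vector, on which $q$ is zero. ∎

*Proof (of Theorem 3).* Lemmas 6, 9 and 10 give the pseudorandom quadratic generator.

To hide perturbations, let $J=\lceil\log(mn^{2a})\rceil$ and combine the outputs $J$ at a time:
$$q'_i=\sum_{j=1}^{J}2^{j-1}q_{(i-1)J+j},\qquad 1\le i\le m'=\lfloor m/J\rfloor .$$
The coefficients remain polynomially bounded, and $m'\ge n^{1+\Omega(1)}$. The vector $q'(x)$ is indistinguishable from a uniform point $W$ of $\{0,\dots,2^J-1\}^{m'}$. Hence $q'(x)+\Delta$ is indistinguishable from $W+\Delta$. Finally, $W$ and $W+\Delta$ have statistical distance at most $m'n^a/2^J\le n^{-a}$.

Taking $a=1$ and $\Delta$ uniform on $\{0,1\}^{m'}$ contradicts Hypothesis 1. ∎

## 6 A Sum-of-Squares Lower Bound

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F^*|\ge\sqrt\ell$. Let $A$ have $\ell$ columns and $M=\lceil\ell^{2.1}\rceil$ independent rows. Each row has a uniformly random support of size four and independent uniform nonzero entries. Put $w=\lfloor\ell^{0.07}\rfloor$.

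**Lemma 11.** *With probability $1-o(1)$, for every $1\le j\le w$, every combination of $j$ distinct rows of $A$ with nonzero coefficients has more than $j/10$ nonzero entries.*

*Proof.* Fix $j$ rows and let $v$ be the number of columns they touch. In a violating combination, at least $v-j/10$ of these columns cancel. Each cancelling column is touched at least twice, so $v\le2.1j$. The probability of touching exactly $v$ columns is at most $\ell^v(3j/\ell)^{4j}$.

Given the supports and the coefficients of the combination, the touched columns cancel independently, each with probability at most $1/|\mathbb F^*|$. A union bound over coefficients and sets of columns bounds the conditional probability of a violation by $2^v|\mathbb F^*|^{1.1j-v}$. This probability is therefore at most $2^v\ell^{(1.1j-v)/2}$; when $v<1.1j$ the latter bound is trivial.

Summing over $v$ and over the choice of rows gives at most
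$$3j\cdot M^j\,8^j\,\ell^{1.6j}(3j/\ell)^{4j}\le\big(O(\ell^{-0.02})\big)^j .$$
The sum over $j$ is $o(1)$. ∎

In particular, any $w$ rows of $A$ are linearly independent. At noise rate $\ell^{-0.02}$, every nontrivial additive character of $As+\nu$ therefore has expectation at most $(1-\ell^{-0.02})^w=\exp(-\Omega(\ell^{0.05}))$ in absolute value. So the candidate for Assumption 2 fools all linear tests.

*Proof (of Theorem 4).* Fix $A$ satisfying Lemma 11 and form $B$ as in Lemma 6. It is $(1/21,1)$-two-block. For $\alpha\ne0$ the functional $s\mapsto\pi(\alpha s)$ is nonzero, so
$$\Big|\sum_{e\in F}B_e\Big|>|F|/10\qquad\text{whenever }1\le|F|\le w. \tag{6.1}$$
Take the generator of Lemma 10, with $\theta\le0.001$.

**Independence and bias.** Its output is within distance $2^{-r/3}$ of $T$ independent columns $Bs+\nu$ with noise rate $\eta$. By (6.1), any $w$ entries of one column are jointly uniform. A parity of more than $w$ entries of a column has bias at most $(1-2\eta)^w=e^{-2w/T}$. Since $T\le\ell^{0.01}$ and the columns are independent, part 2 follows.

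**One column.** We use the construction of Grigoriev [12] and Schoenebeck [23]. Fix $y\in\{0,1\}^M$, let $D=\lfloor w/80\rfloor$, and write $\chi_z(s)=(-1)^{z\cdot s}$.

Call a vector $z\in\mathbb F_2^L$ of weight at most $2D$ *derivable* if it is the sum of a set $F$ of at most $w/2$ rows. By (6.1), this set is unique and $|F|\le20D\le w/4$. Define
$$\tilde{\mathbb E}_y\chi_z=(-1)^{\sum_{e\in F}y_e}$$
for derivable $z$, and $\tilde{\mathbb E}_y\chi_z=0$ for all other $z$ of weight at most $2D$.

On vectors of weight at most $D$, say that $z\sim z'$ if $z+z'$ is derivable. This is an equivalence relation, because the symmetric difference of two sets of size at most $w/4$ has size at most $w/2$. In a class with representative $z_*$,
$$\tilde{\mathbb E}_y\chi_{z+z'}=\tilde{\mathbb E}_y\chi_{z+z_*}\cdot\tilde{\mathbb E}_y\chi_{z'+z_*}.$$
The moment matrix is thus block diagonal with positive semidefinite blocks of rank one.

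Rows of $B$ have weight at most $2d$. If $|z|\le2D-2d$, then $z$ is derivable exactly when $z+B_e$ is, and their sets differ by $\{e\}$. Since the bit $(Bs)_e$ equals $(1-\chi_{B_e}(s))/2$, for such $z$ we get
$$\tilde{\mathbb E}_y\big[\chi_z\cdot((Bs)_e-y_e)\big]=0. \tag{6.2}$$

**From columns to seeds.** Now let $y\in\{0,1\}^{M\times T}$. Let $\tilde{\mathbb E}$ be the tensor product of the functionals for its columns. It is defined on functions of $S$ of degree at most $2D$ in each column. Its moment matrix is a tensor product of positive semidefinite matrices, so it is nonnegative on squares of functions of degree at most $D$ in each column.

Let $x(S)\in\{0,1\}^n$ be the binary encoding of the seed from Theorem 8(1). Each bit of $x(S)$ has degree at most $2d$ in each column. The identities $x_i(S)^2=x_i(S)$ and $q(x(S))=BS$ hold for every $S$.

Put $D'=\lfloor D/2d\rfloor$. Then $p\mapsto\tilde{\mathbb E}[p(x(S))]$ is a pseudo-expectation of degree $2D'$ satisfying the Boolean equations. If $\deg p\le2D'-2$, then $p(x(S))$ has degree at most $2D-4d$ in each column. So (6.2) shows that $q(x)=y$ is satisfied as well. Finally, $D'=\Omega(w/\log M)=n^{\Omega(1)}$. ∎

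The same conclusion holds for the map $q'$ of Section 5.3 and every target in $\{0,\dots,2^J-1\}^{m'}$: apply part 1 to the binary digits of the target. By part 2, $q'(x)+\Delta$ lies in this box with probability $1-o(1)$. Thus the sum-of-squares feasibility test unconditionally fails to distinguish the two distributions in Hypothesis 1.

## 7 Obfuscation

We use three known results. The first two are proved by polynomial-time reductions, so subexponential assumptions give subexponential conclusions.

**Theorem 12 (Quadratic functional encryption; Wee [24]).** *Under bilateral DLIN there is a public-key scheme whose messages are pairs $(x,x')$ of vectors of length $N'$ over $\mathbb Z_p$, where $p$ is the group order. A key for a bilinear form $F$ recovers $F(x,x')$ in the exponent of the target group. Encryption takes time $N'\cdot\mathrm{poly}(\lambda)$, and the other algorithms take polynomial time. For any message and any polynomially many forms, the public key, the function keys and the ciphertext can be efficiently simulated, up to indistinguishability, from the forms and their values on the message.*

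**Theorem 13 (Local encodings; Applebaum, Ishai and Kushilevitz [7]).** *Suppose there is a pseudorandom generator in $\mathsf{NC}^1$. Then circuit evaluation has an encoding $R(C,z;\rho)$ of size $\mathrm{poly}(\lambda,|C|)$ in which each output bit depends on at most four bits of $(C,z,\rho)$. An efficient decoder always recovers $C(z)$. If $|C_0|=|C_1|$ and $C_0(z)=C_1(z)$, then the two encodings are indistinguishable for uniform $\rho$.*

A *strong exponentially efficient obfuscator* (SXiO) [10] has the correctness and security of iO, for circuits with $\kappa=O(\log\lambda)$ inputs. It must run in time $2^{(1-\zeta)\kappa}\mathrm{poly}(\lambda,|C|)$, for a fixed constant $\zeta>0$ and a fixed polynomial.

**Theorem 14 (Kitagawa, Nishimaki and Tanaka [16, 17]).** *Subexponentially secure SXiO, with any constant $\zeta>0$, and subexponentially secure one-way functions imply iO for all polynomial-size circuits.*

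*Proof (of Theorem 5).* Lemmas 6 and 9 supply the generator needed in Theorem 13, and hence also a one-way function. It remains to construct SXiO. As in [10], we split the input in two, with one part selecting function keys and the other selecting a ciphertext.

**Parameters.** Let $C$ have $\kappa$ inputs. Set $M=\max\{\lambda,\lceil2^{\kappa/(2c_0)}\rceil\}$, for a constant $c_0$ fixed below. Use the hard two-block matrix with $M$ rows and the parameters of Lemma 9. Write inputs as $z=(u,v)$, where $u$ has $\kappa_1=\min\{\kappa,\lfloor\log(MT)\rfloor\}$ bits. Identify the strings $u$ with distinct positions of an $M\times T$ matrix.

Let $R$ use $K$ random bits and have $K'$ outputs. The Fourier expansion of its $i$-th output has the form
$$16\,R_i(C,u,v;\rho)=\sum_{j=1}^{16}\alpha_{ij}(u)\,\sigma_{ij}(C,v)\,(-1)^{\sum_{\mu\in J_{ij}}\rho_\mu}, \tag{7.1}$$
where $\alpha_{ij}(u)\in\mathbb Z$, $\sigma_{ij}(C,v)\in\{\pm1\}$, and $J_{ij}\subseteq[K]$ has at most four elements.

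**Function keys.** A message consists of $16K'$ pairs $(x_{ij},x'_{ij})\in\mathbb Z^N\times\mathbb Z^N$, reduced modulo $p$. Let $Q^\pm_u(x,x')=x_0x'_0-2Q_u(x,x')$. Set up the scheme of Theorem 12, and for all $u$ and $i$ issue a key for the bilinear form
$$F_{u,i}=\sum_{j=1}^{16}\alpha_{ij}(u)\,Q^\pm_u(x_{ij},x'_{ij}).$$
These forms do not depend on $v$, and depend on $C$ only through its size parameters.

**Ciphertexts.** For each $v$, do the following with fresh randomness.

1. Sample independent pairs $(S_\mu,E_\mu)$ for $\mu\in[K]$, as in Section 5.3. They define matrices $Y_\mu=BS_\mu+E_\mu$, which we do not compute.
2. For each $(i,j)$, use Theorem 8(2) to compute a seed for $\big(\sum_{\mu\in J_{ij}}S_\mu,\ \sum_{\mu\in J_{ij}}E_\mu\big)$. The summed noise has at most $4\cdot r/4=r$ ones per row.
3. Multiply the first vector of this seed by $\sigma_{ij}(C,v)$, and call the resulting pair $(x_{ij},x'_{ij})$. Encrypt all the pairs as one message.

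If any seed computation fails, the obfuscator outputs $C$ itself. Otherwise it outputs a circuit containing all the function keys and ciphertexts. On input $(u,v)$, this circuit applies the keys $(F_{u,i})_i$ to ciphertext $v$ and runs the decoder of Theorem 13.

**Correctness.** Let $\rho(u)=(Y_1[u],\dots,Y_K[u])$. The map $(S,E)\mapsto BS+E$ is linear over $\mathbb F_2$, and $Q_u^\pm$ is bilinear. Hence
$$Q^\pm_u(x_{ij},x'_{ij})=\sigma_{ij}(C,v)\,(-1)^{\sum_{\mu\in J_{ij}}\rho(u)_\mu}.$$
By (7.1), $F_{u,i}$ takes the value $16R_i(C,u,v;\rho(u))\in\{0,16\}$. This value can be read from the exponent, and decoding gives $C(u,v)$. Correctness is perfect.

**Efficiency.** For some constant $c_0\ge2$, setup, key generation and writing the decryption circuit take time $M^{c_0}\mathrm{poly}(\lambda,|C|)$. By our choice of $M$, this is $2^{\kappa/2}\mathrm{poly}(\lambda,|C|)$.

Each ciphertext takes time $Mr^3\,\mathrm{poly}(\lambda,|C|)$ to produce and include in the output. There is either one ciphertext or at most $2^{\kappa+1}/(Mr^4)$ of them. The total time is therefore
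$$\big(2^{\kappa/2}+2^\kappa/r\big)\,\mathrm{poly}(\lambda,|C|).$$
Since $r\ge2^{\theta\kappa/(2c_0)}/2$, we may take $\zeta=\theta/(2c_0)$.

**Security.** Let $C_0,C_1$ be equivalent circuits of the same size. We have $\lambda\le M\le\mathrm{poly}(\lambda)$, so the probability that any seed computation fails is $2^{-\lambda^{\Omega(1)}}$. We disregard this event in each step below, at that cost.

We switch the ciphertexts from $C_0$ to $C_1$ one at a time. A reduction can generate all other ciphertexts from the public key. So it suffices to consider the public key, the function keys and the ciphertext for one value $v$, formed from $C_b$.

By Theorem 12, this view is indistinguishable from one simulated using only the forms and
$$\big(R(C_b,u,v;\rho(u))\big)_u .$$
This list depends on the pairs $(S_\mu,E_\mu)$ only through $Y_1,\dots,Y_K$. By Lemma 9 we may replace these matrices by uniform ones, which makes the strings $\rho(u)$ independent and uniform. Since $C_0(u,v)=C_1(u,v)$ for every $u$, Theorem 13 and a hybrid over $u$ show that the cases $b=0$ and $b=1$ are indistinguishable.

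There are polynomially many steps, each subexponentially secure in $\lambda$. We have thus constructed subexponentially secure SXiO, and Theorem 14 completes the proof. ∎
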